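# Window Flow Control Networks with Random Service: Two-Sided Product-Form Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze discrete-time networks of independent random servers coupled by windows with fixed feedback delays, including nested and overlapping windows. For servers with a common i.i.d. service distribution, which is arbitrary, we bound the moment-generating function of the equivalent service explicitly. For one window over $H$ hops with delay $d$, every window above $rd+Hb$ yields an effective capacity of at least $r$. Here $r$ is any rate strictly between the minimal rate and the effective capacity of one hop, and the allowance $b$ depends on neither $H$ nor $d$. If the service per slot is at most $P$, the smallest sufficient allowance converges, as $H+d\to\infty$, to a value between $b-P$ and $b$. In that case the throughput with window $w$ also lies between the values of an Erlang-type formula at $w$ and $w+HP$, whenever the formula is defined. For finite-state Markov-modulated service, we determine the allowance of long loops to leading order in heavy traffic.

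## I. Introduction

A constant-rate path can carry traffic at a feasible rate $r$ once its window covers the bandwidth-delay product $rd$. The deterministic network calculus extends this rule to general service curves by writing feedback as a subadditive closure [2], [3], and it can also handle interacting windows [4]. When the service is random, the window must be larger, and the question is by how much.

Shekaramiz, Liebeherr, and Burchard [1] bounded the closure for one random server inside one window, and left nested feedback open. Their main bound for i.i.d. service certifies an effective capacity $r$ at parameter $\theta$ only if the window exceeds $rd$ by more than $\theta^{-1}\log d$. Beck and Schmitt [5] admit more general service by tracking how far it is from being subadditive.

The main obstacle is the min-plus convolution, which is usually estimated by a union bound [6], [7]. Sharper arguments remove the union bound at one server [8], or give accurate tails for a fixed number of queues [9]. A closure, however, contains convolutions of every length, so it depends on their growth rate per factor. Exact answers are available for special distributions, through product-form networks [10] and solvable percolation models [11], [12]. For general distributions, directed percolation is understood to leading order in the limit that corresponds to heavy traffic [13].

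We show that a product-form analysis applies to every service distribution, at the price of a bounded shift per hop when the service is bounded. All results assume slotted time and mutually independent servers.

1. **Any topology.** For servers with a common i.i.d. law, the moment-generating function of the equivalent service is bounded by an entry of an explicit matrix inverse, provided a spectral radius is below one (Theorem 2). For $J$ windows on a path, where window $j$ covers $H_j$ hops, the effective capacity is at least $r$ if
$$\sum_{j=1}^J e^{-\theta(w_j-rd_j-H_jb)}<1 .$$
The pair $(r,b)$ is given by Eq. (1). For fixed $r$, the allowance $b$ stays bounded as $\theta\to0$.
2. **A matching converse.** If the service per slot is also at most $P$, there is an exact allowance $b^*\in[b-P,b]$. It suffices in the condition above, and every cycle needs it in the limit where its hop count or its delay grows (Theorem 3).
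3. **Throughput at finite size.** For one window over $H$ such hops and any $d\ge1$, the throughput lies between $\Gamma(w)$ and $\Gamma(w+HP)$, for an explicit function $\Gamma$ (Theorem 4). The window must exceed the least possible service in $d$ slots.
4. **Time correlations.** For identically distributed finite-state Markov-modulated servers, we obtain sufficient and necessary allowances that agree to leading order in heavy traffic. Necessity again refers to long cycles (Theorem 5).

The proofs replace each server by one whose service in a slot is conditioned not to exceed the traffic present. The product form of such servers is known [14]–[16], and so is the idea of modifying a network to obtain product-form bounds [17]. Our starting observation is that this particular modification bounds a work-conserving server from both sides, on every sample path. To our knowledge, it has not been used in this way. We combine it with a change of measure that Emrah, Janjigian, and Seppäläinen [18] used to prove an identity of Rains for exponential last-passage percolation, and with a comparison argument in the style of McDiarmid [19].

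Two limitations remain. Our converse results need bounded service. Also, when $J$ windows on a path are critical simultaneously, our sufficient and necessary windows differ by a further term of at most $\theta^{-1}\log J$.

Sec. II fixes notation, and Sec. III develops the model and the main tools. Sec. IV treats i.i.d. service, Sec. V treats correlated service, and Sec. VI concludes.

## II. Network Calculus Background

### A. Bivariate service processes

Time is slotted, and $f(s,t)$ refers to the interval $[s,t)$. We write $\wedge$ for the minimum and
$$f\otimes g\,(s,t)=\min_{s\le\tau\le t}\{f(s,\tau)+g(\tau,t)\}$$
for the convolution. The delay element $\delta_d(s,t)$ equals $0$ if $t-s\le d$ and $\infty$ otherwise. The window element $\delta^{+w}$ satisfies $f\otimes\delta^{+w}=f+w$.

An element with arrivals $A$ and departures $D$ has service process $S$ if $D\ge A\otimes S$ on all intervals $[0,t)$. The process is *additive* if $S(s,t)=\sum_{k=s}^{t-1}c_k$. It is a *variable bit rate (VBR) server* with law $\mu$ if, in addition, the $c_k$ are i.i.d. with law $\mu$.

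Laws of VBR servers are always bounded below and not concentrated at one point. Servers in a network have non-negative increments. We allow negative increments in Lemmas 2–4 and Theorem 1, because Sec. V needs them.

### B. Moment-generating functions

For $\theta>0$, put $M_f(-\theta,s,t)=E[e^{-\theta f(s,t)}]$ and $M_c(-\theta)=E[e^{-\theta c_k}]$. The effective capacity is
$$\gamma_f(-\theta)=\liminf_{t\to\infty}-\frac1{\theta t}\log M_f(-\theta,0,t).$$
By Jensen's inequality, it is non-increasing in $\theta$ and does not exceed the average rate.

We write $\mu'\succeq\mu$ if $\int\phi\,d\mu'\le\int\phi\,d\mu$ for all non-negative, non-increasing convex $\phi$. An additive process *dominates* $\mu$ if, for each $k$, the conditional law of $c_k$ given $c_0,\dots,c_{k-1}$ is almost surely $\succeq\mu$. It is *dominated by* $\mu$ if the reverse relation holds.

### C. Rate and allowance

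Choose a granularity $\ell\ge0$ such that $\mu$ is carried by $\mathbb G$, where $\mathbb G=\ell\mathbb Z$ for $\ell>0$ and $\mathbb G=\mathbb R$ for $\ell=0$. The choice $\ell=0$ is always permitted. Let $dq$ denote counting measure or Lebesgue measure on $\mathbb G$, respectively.

For $\beta>0$, define the probability laws
$$\mu_\beta(dz)=\frac{e^{-\beta z}\mu(dz)}{M_c(-\beta)},\qquad \mathcal E_\beta(dq)=\frac{e^{-\beta q}\,1_{q\ge0}\,dq}{\Lambda(\beta)} .$$
The normalization is $\Lambda(\beta)=1/\beta$ for $\ell=0$, and $\Lambda(\beta)=1/(1-e^{-\beta\ell})$ otherwise.

Given $\theta>0$, each $\alpha>0$ determines a *rate* and an *allowance*,
$$r=\frac1\theta\log\frac{M_c(-\alpha)}{M_c(-\alpha-\theta)},\qquad b=\frac1\theta\log\frac{\Lambda(\alpha)}{\Lambda(\alpha+\theta)} .\tag{1}$$
For $\ell=0$, the allowance is $b=\theta^{-1}\log(1+\theta/\alpha)\le1/\alpha$.

The rate is the average of the mean of $\mu_\beta$ over $\beta\in[\alpha,\alpha+\theta]$. As $\alpha$ grows, it therefore decreases strictly and continuously from $\gamma_S(-\theta)$ to $c_{\min}$, the lower end of the support of $\mu$. Every $r$ strictly between these values thus has a unique allowance.

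If the support has a finite upper end $c_{\max}$, we set
$$\Delta=c_{\max}-c_{\min}-\ell\ \ge0 .$$
Service in $[0,P]$ has $\Delta\le P$. A law on $\{0,P\}$ has $\Delta=0$ when $\ell=P$.

To cover unequal servers, we call laws $\mu^v$ on $\mathbb G$ with parameters $\alpha_v>0$ *matched* if the tilted laws $\mu^v_{\alpha_v}$ coincide. Matched laws share one rate $r$ and have individual allowances $b_v$. Identical laws with a common $\alpha$ are matched.

## III. Stochastic Feedback Networks

### A. Model description

A *feedback network* is a finite directed graph with an ingress node and an egress node, in which every node lies on a walk from the ingress to the egress. Node $v$ has an additive service process $S_v$ with non-negative increments. These processes are mutually independent.

An edge $e$ from $u$ to $v$ has an integer delay $d_e\ge0$ and a window $w_e\ge0$. The admitted traffic and the departures at $v$ satisfy
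$$A'_v=\bigwedge_{e:u\to v}D_u\otimes\delta_{d_e}\otimes\delta^{+w_e},\qquad D_v\ge A'_v\otimes S_v .$$
At the ingress, the minimum also includes the external arrivals $A$. Edges with $w_e=0$ forward data. By a cycle we mean a simple cycle, and we assume that each cycle has a positive total window.

Consider a walk $\pi$ that visits $v_1,\dots,v_n$ and enters $v_i$ through the edge $e_i$. Let $d_\pi$ and $w_\pi$ be its total delay and window, and set
$$S_\pi=S_{v_1}\otimes\delta_{d_{e_2}}\otimes\delta^{+w_{e_2}}\otimes S_{v_2}\otimes\cdots\otimes S_{v_n}.$$
Substitute the node relations into each other repeatedly. Terms that do not begin with $A$ involve ever longer walks, whose total windows tend to infinity. The departures at the egress therefore satisfy
$$D\ge A\otimes S_{\rm win},\qquad S_{\rm win}=\bigwedge_\pi S_\pi ,\tag{2}$$
where $\pi$ ranges over the walks from the ingress to the egress. We denote the effective capacity of $S_{\rm win}$ by $\gamma_{\rm win}$.

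A *path with windows* has nodes $1,\dots,H$, from ingress to egress, and edges $h\to h+1$ without delay or window. A window on an interval of nodes is an edge from its last node to its first. The *loop* $(H,d,w)$ has a single window, which covers the whole path. Its equivalent service is $(S\otimes\delta_d\otimes\delta^{+w})^*\otimes S$, where $S=S_1\otimes\cdots\otimes S_H$ and the star denotes the subadditive closure. The system of [1] is the loop with $H=1$.

### B. Obstacles in networks with feedback

For a walk as above, define offsets $o_1=0$ and $o_i=o_{i-1}+d_{e_i}$, and the shifted convolution
$$T(t)=\min_{0=\tau_0\le\dots\le\tau_n=t}\ \sum_{i=1}^nS_{v_i}(\tau_{i-1}+o_i,\ \tau_i+o_i).\tag{3}$$
The following is a network version of [1, Lemma 3].

**Lemma 1.** *We always have $S_\pi(0,t)\ge w_\pi$. If $t\ge d_\pi$, then $S_\pi(0,t)=w_\pi+T(t-d_\pi)$.*

*Proof.* By definition, $S_\pi(0,t)-w_\pi$ is the minimum of $\sum_iS_{v_i}(s_i,t_i)$ over sequences $0=s_1\le t_1\le s_2\le\dots\le t_n=t$ with $s_i-t_{i-1}\le d_{e_i}$. This minimum is non-negative. Requiring $s_i-t_{i-1}=d_{e_i}$ for all $i\ge2$ gives $T(t-d_\pi)$.

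To see that this requirement costs nothing, take any admissible sequence and put
$$\tau_0=0,\qquad \tau_i=\min\{\max\{\tau_{i-1},\,t_i-o_i\},\ t-d_\pi\}.$$
These numbers are non-decreasing and end at $t-d_\pi$. Suppose $\tau_{i-1}<\tau_i$. Then $\tau_i+o_i\le t_i$. For $i\ge2$, the inequality $\tau_{i-1}<t-d_\pi$ also gives $\tau_{i-1}\ge t_{i-1}-o_{i-1}$, so that $\tau_{i-1}+o_i\ge s_i$. Each interval in Eq. (3) is thus empty or contained in $[s_i,t_i)$, and the sum has not increased. ∎

Two problems arise with Eq. (3). First, a union bound over the $\tau_i$ charges each visit to a VBR server the amount
$$-\frac1\theta\log\bigl(1-e^{\theta r}M_c(-\theta)\bigr),\tag{4}$$
which diverges as $\theta\to0$. Second, a walk may visit the same server many times, so the factors are dependent. We address these problems in turn.

### C. A product-form server for every distribution

The *conditioned server* with law $\mu$ operates as follows. At the start of a slot it has backlog $q\ge0$, receives an amount $a$, and is offered an independent amount of service $c\sim\mu$. All three lie in $\mathbb G$. Let $y=q+a$.

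- If $c\le y$, the server sends $z=c$.
- If $c>y$, it sends a fresh sample $z$ from $\mu$ conditioned on $(-\infty,y]$.

The new backlog is $q'=y-z$. In all our applications, $\mu((-\infty,y])>0$ almost surely.

**Lemma 2.** *The conditioned server has the following properties.*

1. *$z\le c$ and $q'\ge0$.*
2. *If $\mu$ is bounded, then $z<c$ implies $q'\le\Delta$.*
3. *Given $(a,q)$, the law of $z$ is $\mu$ conditioned on $(-\infty,y]$. If $(a,q)$ has the product law $\mu_\beta\times\mathcal E_\beta$ for some $\beta>0$, then so does $(z,q')$.*

*Proof.* Part 1 and the first claim of Part 3 follow from the construction. If $z<c$, then $y<c\le c_{\max}$, so $y\le c_{\max}-\ell$. Together with $z\ge c_{\min}$, this gives Part 2.

Under $\mu_\beta\times\mathcal E_\beta$, the law of $(a,y)$ is proportional to $e^{-\beta y}\,1_{a\le y}\,\mu(da)\,dy$. Given $y$, the amount $a$ therefore has the same conditional law as $z$. Hence $(z,y)$ and $(a,y)$ are equal in law. ∎

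Consider a sequence of conditioned servers. Let $G_{h-1}$ and $G_h$ be the cumulative input and output of server $h$, normalized so that $G_{h-1}-G_h$ is its backlog. Let $c^h_k$ be its offered service. For $t\ge1$, Parts 1 and 2 say that
$$G_h(t)\le\min\{G_h(t-1)+c^h_{t-1},\ G_{h-1}(t)\},\tag{5}$$
$$G_h(t)\ge\min\{G_h(t-1)+c^h_{t-1},\ G_{h-1}(t)-\Delta\}.\tag{6}$$
A work-conserving server satisfies Eq. (5) with equality. Our guarantees come from Eq. (5), and their converses from Eq. (6).

**Theorem 1.** *Let $S_1,\dots,S_n$ be independent VBR servers with matched laws. Then, for $\theta>0$ and $s\le t$,*
$$M_{S_1\otimes\cdots\otimes S_n}(-\theta,s,t)\le e^{\theta(b_2+\dots+b_n-r(t-s))}.$$

*Proof.* Take $s=0$, and let $\nu$ be the common tilted law, so that $\int e^{-\theta z}\nu(dz)=e^{-\theta r}$. Run $n$ conditioned servers in sequence, with offered service $S_1,\dots,S_n$. Feed them i.i.d. arrivals of law $\nu$, with cumulative sum $G_0$ and $G_0(0)=0$. Give them initial backlogs $q_h(0)\sim\mathcal E_{\alpha_h+\theta}$. All these ingredients are independent, and
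$$G_n(t)=G_0(t)-\sum_{h=1}^nq_h(t).$$

Let $E'$ be the expectation under the measure with density $e^{-\theta G_0(t)+\theta rt}$. This changes the law of the first $t$ arrivals to $\nu_\theta$ and leaves the other ingredients unchanged. Note that $\nu_\theta=\mu^h_{\alpha_h+\theta}$ for every $h$.

Under the new measure, the first arrival and the initial backlogs have the law $\nu_\theta\times\prod_h\mathcal E_{\alpha_h+\theta}$. By Part 3 of Lemma 2, the step at each server preserves this product law, with its output taking the place of its input. By induction over the slots, the backlogs at time $t$ are independent with laws $\mathcal E_{\alpha_h+\theta}$. Since $\int e^{\theta q}\,\mathcal E_{\alpha_h+\theta}(dq)=e^{\theta b_h}$, we obtain the identity
$$E\bigl[e^{-\theta G_n(t)}\bigr]=e^{-\theta rt}\,E'\bigl[e^{\theta\sum_hq_h(t)}\bigr]=e^{\theta(b_1+\dots+b_n-rt)}.\tag{7}$$

Eq. (5) and the non-negativity of the initial backlogs give
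$$G_n(t)\le-q_1(0)+S_1\otimes\cdots\otimes S_n(0,t).$$
The two terms on the right are independent, and $E[e^{\theta q_1(0)}]=e^{\theta b_1}$. The claim now follows from Eq. (7). ∎

### D. Repeated visits to a server

**Lemma 3.** *Let $T(t)$ be given by Eq. (3), for any non-decreasing integer offsets $o_i\ge0$ and mutually independent additive processes $S_v$.*

1. *If each $S_v$ dominates a law $\mu^v$, then $E[e^{-\theta T(t)}]$ does not decrease when the $S_v$ are replaced by independent VBR servers with these laws. If each $S_v$ is dominated by $\mu^v$, it does not increase.*
2. *If the $S_v$ are VBR servers, then $E[e^{-\theta T(t)}]\le M_{\tilde S_1\otimes\cdots\otimes\tilde S_n}(-\theta,0,t)$, where the $\tilde S_i$ are mutually independent and $\tilde S_i$ is a copy of $S_{v_i}$.*

*Proof.* The intervals in any one sum in Eq. (3) are disjoint. Each sum therefore uses each slot at most once.

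1. As a function of one increment, $e^{-\theta T(t)}$ is non-negative, non-increasing, and convex. Replace the increments one at a time, treating the slots of each node from last to first. When $c^v_k$ is replaced, its conditional law given all other current variables is its conditional law given $c^v_0,\dots,c^v_{k-1}$. The assumed order thus gives the desired inequality at each step.

2. For one pair $(v,k)$ at a time, replace the shared increment $c=c^v_k$ by independent copies $\tilde c_i$, one for each visit $i$ to $v$. Condition on all other variables. There are constants $u_0,u_i\in(-\infty,\infty]$ such that the values of $T(t)$ before and after the replacement are
$$u_0\wedge\min_i(u_i+c)\qquad\text{and}\qquad u_0\wedge\min_i(u_i+\tilde c_i).$$
Let $j$ be a visit that minimizes $u_i$. The second value is at most $u_0\wedge(u_j+\tilde c_j)$, which has the law of the first. Hence $E[e^{-\theta T(t)}]$ does not decrease. After all replacements, each visit has its own i.i.d. sequence, and the offsets no longer affect the law. ∎

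## IV. Variable Bit Rate Networks with Feedback

### A. Bounds for an arbitrary topology

Define a non-negative matrix, indexed by the nodes, by
$$Q_{uv}=\sum_{e:u\to v}e^{-\theta(w_e-rd_e-b_v)}.\tag{8}$$

**Theorem 2.** *Suppose each $S_v$ in a feedback network dominates a law $\mu^v$, where these laws are matched with rate $r\ge0$ and allowances $b_v$. If $Q$ has spectral radius less than one, then*
$$M_{S_{\rm win}}(-\theta,s,t)\le Ke^{-\theta r(t-s)},\qquad K=\bigl[(I-Q)^{-1}\bigr]_{\rm ingress,\,egress}.$$
*In particular, $\gamma_{\rm win}(-\theta)\ge r$.*

The service assumption holds, for example, when all nodes are VBR servers with the same law.

*Proof.* Domination is preserved when initial slots are discarded, so we may take $s=0$. For $t\ge d_\pi$, Lemma 1, Lemma 3, and Theorem 1 give
$$M_{S_\pi}(-\theta,0,t)\le e^{-\theta rt}\prod_{i=2}^ne^{-\theta(w_{e_i}-rd_{e_i}-b_{v_i})}.\tag{9}$$
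For $t<d_\pi$, the right-hand side is at least $e^{-\theta w_\pi}$, so Eq. (9) holds as well.

By Eq. (2), $e^{-\theta S_{\rm win}}\le\sum_\pi e^{-\theta S_\pi}$. The products in Eq. (9) sum to the stated entry of $\sum_{m\ge0}Q^m$. ∎

Backlog bounds follow in the usual way [6]. If the arrivals are independent of the service and $E[e^{\theta A(s,t)}]\le e^{\theta\rho(t-s)}$ with $\rho<r$, then the backlog $B(t)=A(0,t)-D(0,t)$ satisfies
$$\Pr(B(t)>x)\le \frac{Ke^{-\theta x}}{1-e^{-\theta(r-\rho)}} .$$

For nested feedback, no matrix inversion is needed.

**Corollary 1.** *Consider a path of $H$ VBR servers with a common law and $J$ windows in any arrangement. Let window $j$ have size $w_j$ and delay $d_j$, and cover $H_j$ nodes. If $\xi=\sum_je^{-\theta(w_j-rd_j-H_jb)}<1$, then*
$$M_{S_{\rm win}}(-\theta,s,t)\le\frac{e^{\theta((H-1)b-r(t-s))}}{1-\xi}.$$

*Proof.* A walk from $1$ to $H$ is determined by the sequence $j_1,\dots,j_m$ of windows it uses. It has $H-1+H_{j_1}+\dots+H_{j_m}$ edges. Sum the right-hand side of Eq. (9) over all finite sequences of windows. ∎

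The matrix form is stronger when many windows interact only locally. Suppose every pair of adjacent nodes has its own window $w$ with delay $d$. Then $Q$ is tridiagonal, with spectral radius below $2e^{-\theta(w-rd-2b)/2}$. Hence $w\ge rd+2b+\theta^{-1}\log4$ suffices for a path of any length.

### B. Quality of the bounds

In this subsection, all servers are VBR with the same bounded law. We fix $\theta>0$ and $c_{\min}<r<\gamma_S(-\theta)$. For independent servers, write $F_n(t)=M_{S_1\otimes\cdots\otimes S_n}(-\theta,0,t)$, and define the *exact allowance*
$$b^*=\sup_{n,t\ge1}\frac1n\Bigl(\frac1\theta\log F_n(t)+rt\Bigr).$$

**Lemma 4.** $\max\{0,\,b-\Delta\}\le b^*\le b$.

*Proof.* Theorem 1 gives $b^*\le b$. Since $F_n(1)\ge e^{-\theta c_{\max}}$, letting $n\to\infty$ gives $b^*\ge0$. Consequently,
$$F_n(t)\le e^{\theta(nb^*-rt)}\qquad(n\ge1,\ t\ge0).\tag{10}$$

Put $b'=b-\Delta$ and suppose that $b^*<b'$. Take the system from the proof of Theorem 1, and set $\hat G_h=G_h+h\Delta$. By Eq. (6),
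$$\hat G_h(t)\ge\min\{\hat G_h(t-1)+c^h_{t-1},\ \hat G_{h-1}(t)\}.\tag{11}$$
Iterating until $h=0$ or $t=0$ gives
$$\hat G_n(t)\ge\min_{1\le s\le t}\bigl\{G_0(s)+S_1\otimes\cdots\otimes S_n(s,t)\bigr\}\ \wedge\ \min_{1\le j\le n}\bigl\{\hat G_j(0)+S_j\otimes\cdots\otimes S_n(0,t)\bigr\}.$$
Within each pair of braces, the two terms are independent. By Eq. (7), $E[e^{-\theta\hat G_j(s)}]=e^{\theta(jb'-rs)}$. Bounding a maximum of exponentials by their sum yields
$$e^{\theta(nb'-rt)}\le\sum_{s=1}^te^{-\theta rs}F_n(t-s)+\sum_{j=1}^ne^{\theta jb'}F_{n-j+1}(t).$$

Divide by the left-hand side. By Eq. (10), the first sum then contributes at most $te^{-\theta n(b'-b^*)}$. Letting $n\to\infty$, we find for every $t\ge1$ that
$$1\le\sum_{m=1}^\infty e^{-\theta(m-1)b'}F_m(t)\,e^{\theta rt}.\tag{12}$$

The $m$-th term is at most $e^{\theta b'}e^{-\theta m(b'-b^*)}$, which is summable and independent of $t$. Each term also tends to zero as $t\to\infty$, because Theorem 1 with a smaller $\alpha$ bounds $F_m(t)$ at a rate strictly above $r$. By dominated convergence, the sum in Eq. (12) tends to zero. This is a contradiction. ∎

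The next theorem shows that $b^*$, although defined without feedback, governs feedback networks.

**Theorem 3.** *Let all nodes be VBR servers with the same bounded law. Fix $\theta>0$ and $c_{\min}<r<\gamma_S(-\theta)$.*

1. *Theorem 2 and Corollary 1 hold with $b^*$ in place of $b$, after their bounds on $M_{S_{\rm win}}$ are multiplied by $e^{\theta b^*}$.*
2. *For every $\varepsilon>0$ there is an $N$, independent of the network, with the following property. If $\gamma_{\rm win}(-\theta)\ge r$, then every cycle with $H$ nodes, total delay $d$, total window $w$, and $H+d\ge N$ satisfies*
$$w\ge rd+H(b^*-\varepsilon).$$

*In particular, let $w^*(H,d)$ be the infimum of the windows for which the loop $(H,d,w)$ has $\gamma_{\rm win}(-\theta)\ge r$. Then $w^*(H,d)\le rd+Hb^*$ for all $H$ and $d$, and*
$$\lim_{H+d\to\infty}\frac{w^*(H,d)-rd}{H}=b^*\in[\,b-\Delta,\ b\,].$$

*Proof.* For Part 1, use Eq. (10) instead of Theorem 1 in the derivation of Eq. (9).

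For Part 2, choose $n,t_0\ge1$ with $F_n(t_0)\ge e^{\theta(n(b^*-\varepsilon)-rt_0)}$, and put $N=n+t_0$. Then $H\ge n$ or $d\ge t_0$.

Let $\pi$ follow a fixed route from the ingress to the cycle, go around it $kn$ times, and follow a fixed route to the egress. As $k\to\infty$,
$$w_\pi=knw+O(1),\qquad d_\pi=knd+O(1).$$
Split $knH$ consecutive visits on the cycle into $kH$ groups of $n$. In the minimum defining $T(kHt_0)$, give all other visits empty intervals. Require the breakpoints of group $g$ to run from $(g-1)t_0$ to $gt_0$. These restrictions can only increase the minimum, and they split it into one term per group.

A visit $i$ in group $g$ can now use only slots in $[(g-1)t_0+o_i,\ gt_0+o_i)$. We claim that two visits to the same node have disjoint ranges. For visits in different groups, this holds because the offsets are non-decreasing. A node can repeat within a group only if $H<n$, and then the two offsets differ by at least $d\ge t_0$.

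The visits thus use independent increments, and
$$E\bigl[e^{-\theta T(kHt_0)}\bigr]\ge F_n(t_0)^{kH}.\tag{13}$$
Set $t_k=d_\pi+kHt_0$. Since $S_{\rm win}\le S_\pi$, Lemma 1 gives
$$\frac1\theta\log M_{S_{\rm win}}(-\theta,0,t_k)+rt_k\ \ge\ kn\bigl[H(b^*-\varepsilon)-(w-rd)\bigr]-O(1).\tag{14}$$
The times $t_k$ grow linearly in $k$. A positive bracket would therefore imply $\gamma_{\rm win}(-\theta)<r$. This proves Part 2.

The last assertions follow from Part 1 with $J=1$, Part 2, and Lemma 4. ∎

The limit includes the single server of [1] as $d\to\infty$. For bounded service, the excess window it needs thus converges to a constant, and does not grow like $\log d$.

For $J$ nested or overlapping windows on a path, it suffices that
$$w_j>rd_j+H_jb^*+\theta^{-1}\log J\qquad\text{for all }j .$$
Conversely, each window with large $H_j+d_j$ needs $w_j\ge rd_j+H_j(b^*-o(1))$. For fixed $J$ and $\theta$, the two requirements per hop agree in the limit of large $H_j$.

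### C. Throughput of a single window

For the average rate $C_{\rm win}=\liminf_tE[S_{\rm win}(0,t)]/t$ of a loop, no limit in $H$ or $d$ is needed. Let $V(y)=0$ for $y<0$. For $y\ge0$, let
$$V(y)=y^{H-1}\quad(\ell=0),\qquad V(y)=\binom{y/\ell+H-1}{H-1}\quad(\ell>0),$$
where $0^0=1$. Define
$$\Gamma(w)=\frac{E\bigl[S_1(0,d)\,V(w-S_1(0,d))\bigr]}{d\;E\bigl[V(w-S_1(0,d))\bigr]}.\tag{15}$$
For one hop, this is $\Gamma(w)=E[c_0\mid S_1(0,d)\le w]$. For one hop with Poisson service, it is the carried traffic per slot in Erlang's loss formula.

**Theorem 4.** *Consider the loop $(H,d,w)$ of VBR servers with a common law $\mu$. Assume that $d\ge1$, $w\in\mathbb G$, and $\Pr(S_1(0,d)<w)>0$. Then, for all $t\ge0$,*
$$E[S_{\rm win}(0,t)]\ge\Gamma(w)\,t-w .$$
*If $\mu$ is bounded, then also*
$$E[S_{\rm win}(0,t)]\le\Gamma(w+H\Delta)\,t+w+H\Delta ,$$
*and hence $\Gamma(w)\le C_{\rm win}\le\Gamma(w+H\Delta)$.*

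*Proof.* For $1\le h\le H$, let $Y_h(t)$ be the minimum of $S_\pi(0,t)$ over walks from $1$ to $h$, and let $Y_h(t)=0$ for $t\le0$. Then $Y_H(t)=S_{\rm win}(0,t)$. Splitting off the last server of each walk gives, for $t\ge1$,
$$Y_h(t)=\min\{Y_h(t-1)+c^h_{t-1},\ Y_{h-1}(t)\},\qquad Y_0(t)=Y_H(t-d)+w.\tag{16}$$
This recursion is monotone in its initial values and commutes with the addition of a constant.

Now run the loop with conditioned servers. Its state consists of the backlogs $q_1,\dots,q_H$ and the last $d$ outputs $z_1,\dots,z_d$ of node $H$, oldest first. These numbers sum to $w$. In one slot, the nodes $h=1,\dots,H$ in turn replace $(z_1,q_h)$ by their output and new backlog. Then the list of outputs is rotated, so that $z_1$ moves to its end.

Fix $h$, and regard $q_h$ as determined by the other coordinates. Let $\Pi$ be the probability law proportional to
$$1_{q_1,\dots,q_H\ge0}\ \prod_{i=1}^d\mu(dz_i)\prod_{j\ne h}dq_j .$$
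This law does not depend on $h$, since changing $h$ is a measure-preserving affine change of the backlog coordinates. Integrating out the backlogs gives a weight proportional to $V(w-\sum_iz_i)$. Thus $\Pi$ is well defined, and each $z_i$ has mean $\Gamma(w)$.

Given $z_2,\dots,z_d$ and the $q_j$ with $j\ne h$, the sum $y=z_1+q_h$ is fixed. Under $\Pi$, the conditional law of $z_1$ is then $\mu$ conditioned on $(-\infty,y]$. By Part 3 of Lemma 2, the step at node $h$ preserves $\Pi$. The rotation preserves it by symmetry. Hence $\Pi$ is stationary.

Start from $\Pi$, and define cumulative outputs with $G_H(0)=0$. Extend $G_H$ back to time $-d$ using the increments $z_1,\dots,z_d$. Then $G_0(t)=G_H(t-d)+w$ and $E[G_H(t)]=\Gamma(w)t$. All initial values lie in $[-w,w]$. Comparing Eq. (5) with Eq. (16), by induction on $t$ and $h$, gives $G_H(t)\le Y_H(t)+w$. This proves the lower bound.

For the upper bound, run the stationary conditioned loop with window $w+H\Delta$, and set $\hat G_h=G_h+h\Delta$. Then Eq. (11) holds, and $\hat G_0(t)=\hat G_H(t-d)+w$. The initial values of $\hat G$ are at least $-w$. The same induction gives $Y_H(t)\le\hat G_H(t)+w$. Taking expectations completes the proof. ∎

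A consequence is a square-root law for windows near the bandwidth-delay product.

**Corollary 2.** *Let $\mu$ be bounded, with mean $C$ and variance $\sigma^2$. Fix $H$ and $x\in\mathbb R$, and let $w=Cd+x\sigma\sqrt d$. As $d\to\infty$, the loop $(H,d,w)$ has*
$$C_{\rm win}=C-\frac{\sigma}{\sqrt d}\left(\frac{E[Z\,V(x+Z)]}{E[V(x+Z)]}+o(1)\right),$$
*where $Z$ is standard normal and $V$ is taken with $\ell=0$.*

*Proof.* Put $Z_d=(Cd-S_1(0,d))/(\sigma\sqrt d)$. By Eq. (15),
$$C-\Gamma(w)=\frac\sigma{\sqrt d}\,\frac{E[Z_dV(x+Z_d)]}{E[V(x+Z_d)]}.$$
The variables $Z_d$ converge in law to $Z$, and each of their moments is bounded in $d$. Both expectations therefore converge. Replacing $w$ by $w+H\Delta$ changes $x$ by $o(1)$, which gives the same limit. Now apply Theorem 4. ∎

For one hop with $w=Cd$, the loss of throughput is thus asymptotic to $\sigma\sqrt{2/(\pi d)}$.

### D. Numerical examples

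*Known mean and peak rate.* Suppose we know only that $0\le c_k\le P$, and that the conditional mean of $c_k$ given the past is at least $C\in(0,P)$. A convex function lies below its chord, so such a server dominates the law on $\{0,P\}$ with mean $C$. By Theorem 2, the allowance of this law, with $\ell=P$, is valid for the whole class. By Theorem 3 with $\Delta=0$, no smaller allowance is.

For $0<r<C$, Eq. (1) gives
$$\lim_{\theta\to0}b=\frac{r(P-C)}{C-r}.$$
Every loop of independent servers in the class therefore has $C_{\rm win}\ge r$ once
$$w>rd+H\,\frac{r(P-C)}{C-r}.$$
For $P=1$, $C=0.5$, and $r=0.49$, this is $24.5$ units per hop. The union bound in Eq. (4), at its best $\theta$, asks for about $132$.

*Exponential service.* The example in [1] has one hop, slots of 1 ms, and exponential service with an average rate of 1 Gbps. The lower bound of Theorem 4 applies, with
$$\Gamma(w)=C\,\frac{\Pr(S_1(0,d+1)\le w)}{\Pr(S_1(0,d)\le w)} .$$
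For $d=100$ ms and $w=100$ Mb, it guarantees 922 Mbps. The bound of [1, Corollary 1(b)], maximized over $\theta$, gives about 843 Mbps.

## V. Service Processes with Time Correlations

We now let $c_k=f(X_k)\ge0$, where $X_k$ is a finite, irreducible, aperiodic Markov chain. Let $C$ be the stationary mean rate, and assume that
$$\sigma^2=\lim_{t\to\infty}\frac{\operatorname{Var}S(0,t)}{t}>0 .$$
This includes the On-Off server of [1]. With peak rate $P$, switching probabilities $p_{01}$ and $p_{10}$, and stationary ON probability $p$, it has
$$\sigma^2=P^2p(1-p)\,\frac{2-p_{01}-p_{10}}{p_{01}+p_{10}} .$$

**Theorem 5.** *Let the nodes be independent copies of this server. Fix $0<\kappa<2$ and $\eta>0$. For $r<C$, put*
$$\theta=\frac{\kappa(C-r)}{\sigma^2},\qquad \bar b=\frac1\theta\log\frac{2+\kappa}{2-\kappa}.$$
*For every $r$ sufficiently close to $C$, the following hold for all feedback networks.*

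1. *If the matrix in Eq. (8) with $b_v=(1+\eta)\bar b$ has spectral radius less than one, then $\gamma_{\rm win}(-\theta)\ge r$.*
2. *If $\gamma_{\rm win}(-\theta)\ge r$, then every cycle with $H+d\ge N$ satisfies $w\ge rd+(1-\eta)H\bar b$. Here $N$ may depend on the chain, $r$, $\kappa$, and $\eta$, but not on the network.*

*Proof.* We group the slots into blocks, and compare the blocks with two VBR servers.

*Blocks.* Let $g(i)=\sum_{k\ge0}E[f(X_k)-C\mid X_0=i]$. The series converges, and $f(X_k)+g(X_{k+1})-g(X_k)$ has conditional mean $C$ given $X_k$. For a block length $L$, put
$$U_j=S(jL,(j+1)L)+g(X_{(j+1)L})-g(X_{jL}).$$
Given the chain up to time $jL$, the law of $U_j$ depends only on $X_{jL}$. It is bounded and has mean $CL$.

Let $T^L$ be Eq. (3) with increments $U_j$ at each node and offsets $\lfloor o_i/L\rfloor$. The map $\tau_i\mapsto\lfloor\tau_i/L\rfloor$ takes the breakpoint sequences of $T(t)$ onto those of $T^L(\lfloor t/L\rfloor)$. Measured in slots, each interval endpoint moves left by less than $2L$. The terms involving $g$ telescope. For a walk with $n$ visits, we therefore have
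$$\bigl|T(t)-T^L(\lfloor t/L\rfloor)\bigr|\le nR,\qquad R=2L\max f+2\max|g|.\tag{17}$$

*Comparison laws.* For a centered random variable $W$, let $\psi(a)=E[(a-W)^+]$. We use three standard facts [20]:

- The functions $\psi$ of bounded centered laws are exactly the convex functions that are at least $a^+$ and equal it outside a bounded interval.
- The variance equals $2\int(\psi(a)-a^+)\,da$.
- The relation $\mu'\succeq\mu$ holds exactly when the function of $\mu'$ lies below that of $\mu$.

Let $\psi_i$ belong to $(U_0-CL)/\sqrt L$ given $X_0=i$. Let $\psi^-=\max_i\psi_i$, and let $\psi^+$ be the greatest convex minorant of $\min_i\psi_i$. After undoing the normalization, these define bounded laws $\mu^\pm$ with mean $CL$ and variances $L\sigma_\pm^2$. The sequence $(U_j)$ dominates $\mu^-$ and is dominated by $\mu^+$.

We claim that $\sigma_\pm^2\to\sigma^2$ as $L\to\infty$. From every initial state, the central limit theorem holds with convergence of variances. Each $\psi_i$ therefore converges uniformly to the function $\psi_\infty$ of the centered normal law with variance $\sigma^2$. Scheffé's lemma gives $\int|\psi_i-\psi_\infty|\,da\to0$. There are finitely many states, so $\sigma_-^2\to\sigma^2$.

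Next, put $\varepsilon_L=\max_i\|\psi_i-\psi_\infty\|_\infty$. The function $\psi_\infty-\varepsilon_L$ is convex, so $\psi_\infty-\varepsilon_L\le\psi^+\le\psi_i$. Fatou's lemma and the upper inequality give $\sigma_+^2\to\sigma^2$.

*Allowances.* Fix a large $L$. Let $b^\pm$ be the allowances of $\mu^\pm$ at the rate $rL$ per block, with $\ell=0$. For small $\alpha$ and $\theta$, the rate in Eq. (1) is
$$CL-L\sigma_\pm^2(\alpha+\theta/2)+O\bigl((\alpha+\theta)^2\bigr).$$
If $L$ is so large that $\kappa\sigma_\pm^2<2\sigma^2$, the required $\alpha>0$ exists for $r$ close to $C$. As $r\to C$,
$$\frac{\alpha}{C-r}\to\frac1{\sigma_\pm^2}-\frac\kappa{2\sigma^2},\qquad \theta b^\pm\to\log\frac{2\sigma^2+\kappa\sigma_\pm^2}{2\sigma^2-\kappa\sigma_\pm^2}.$$
The constant $R$ and the support length $\Delta^+$ of $\mu^+$ do not depend on $r$, whereas $\bar b\to\infty$. Choosing first $L$ and then $r$, we obtain
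$$b^-+R\le(1+\eta)\bar b,\qquad b^+-\Delta^+-2R\ge(1-\eta)\bar b.\tag{18}$$

*Part 1.* Apply Lemma 3 and Theorem 1 to $T^L$, with the law $\mu^-$. By Eq. (17),
$$E\bigl[e^{-\theta T(t)}\bigr]\le e^{\theta(R+rL)}\,e^{\theta((n-1)(b^-+R)-rt)}.$$
By Eq. (18), Eq. (9) thus holds with allowance $(1+\eta)\bar b$, up to a constant factor. Sum over the walks as in Theorem 2.

*Part 2.* Lemma 4 for $\mu^+$ provides $n,t_0\ge1$ with
$$F_n(t_0)\ge e^{\theta(n(b^+-\Delta^+-R)-rLt_0)},$$
where $F_n$ now refers to $\mu^+$. Put $N=n+Lt_0$, and take the walk from the proof of Theorem 3. Either $H\ge n$, or the block offsets of successive visits to a node of the cycle differ by at least $\lfloor d/L\rfloor\ge t_0$.

Eq. (13) therefore holds for $T^L$ when the block increments are i.i.d. with law $\mu^+$. By Part 1 of Lemma 3, it also holds for the actual increments $U_j$. Using Eq. (17) at the times $t_k=d_\pi+kHt_0L$, we obtain Eq. (14) with $b^*-\varepsilon$ replaced by $b^+-\Delta^+-2R$. Eq. (18) completes the proof. ∎

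For small $\kappa$, the allowance $\bar b$ is close to $\sigma^2/(C-r)$. In this regime, time correlations affect the leading term of the excess window only through the asymptotic variance.

## VI. Conclusions

A work-conserving server with bounded i.i.d. service can be bounded from both sides by a product-form server, up to a shift of at most one slot of peak service. This yields an explicit analysis of feedback networks of any topology. For identical servers with bounded i.i.d. service, the window of a long loop must exceed the bandwidth-delay product by a fixed allowance per hop, which Eq. (1) gives to within that shift.

Several questions remain open. We have not determined the exact cost of several simultaneously critical windows. Our converse results do not cover unbounded service, and for Markov-modulated service they match the guarantees only in heavy traffic. Dependent servers, random feedback delays, and adaptive windows lie outside the model.
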